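\documentclass[10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bn}{\widetilde{B}}
\newcommand{\Bb}{\bar{B}}
\newcommand{\Db}{\bar{D}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hd}{hd}

\title{Short Proofs of the Cheeger Inequalities and the Bochner Theorem\\
for Cellular Sheaf Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

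\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the Cheeger inequalities for Bochner
matrices of Guadagnuolo, Borgi, Thanou and Li\`o, including the guarantees for
their algorithms.
Synchronization over the sphere and over $O(d)$ both follow from one estimate,
obtained by applying the Poincar\'e inequality to the positive polar factors of
the lowest eigenvectors.
All three upper bounds improve, and for connection Laplacians the ratio between
the two sides of the $O(d)$ inequality no longer depends on $d$.
We also prove the Bochner theorem for cellular sheaves, by Forman's method but
without its case analysis.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Laplacian of a cellular sheaf measures how far local vectors are from
agreeing across the cells of a complex~\cite{HG}.
Guadagnuolo, Borgi, Thanou and Li\`o~\cite{GBTL} write it as the sum of a
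\emph{Bochner matrix}, in which each edge carries an orthogonal map and a matrix
weight, and a block diagonal \emph{curvature}.
Their main result on the first term is a set of three Cheeger inequalities.
These compare the lowest eigenvalues with the least energy of a field of unit
vectors, defined on some or on all of the vertices, and of a field of orthogonal
matrices.

The proofs in~\cite{GBTL} adapt those of Bandeira, Singer and Spielman for
connection Laplacians~\cite{BSS}, and take fifteen auxiliary lemmas.
The $O(d)$ inequality is the hardest.
The $d$ lowest eigenvectors form a matrix $X_v$ at each vertex, which is rounded
to the orthogonal factor $g_v$ of the polar decomposition $X_v=g_vP_v$.
This factor is unstable near singular matrices.
The known proof therefore controls the lengths and inner products of the columns
one at a time, sets aside the vertices where any of them is atypical, and applies
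a perturbation theorem of Li~\cite{Li} on the others.

We work with the \emph{positive} factor $P_v$, which is a Lipschitz function of
$X_v$ everywhere.
By the Poincar\'e inequality it is close to a constant matrix $C$, so $X$ is
close to $gC$: the lowest eigenspace nearly lies in the column space of $g$.
The two spaces have the same dimension, so the column space of $g$ nearly lies in
the lowest eigenspace, and $g$ has small energy.
The argument needs no exceptional vertices, no perturbation theory for $g_v$ and
no change of normalization, and it treats the sphere and $O(d)$ together.
It also gives more.
For a connection Laplacian with normalized eigenvalues $\lambda_k$, on a graph
with spectral gap $\gamma$, the $O(d)$ frustration constant satisfies:
\begin{equation}
\label{eq:isotropic}
  \frac1d\sum_{k\leq d}\lambda_k \;\leq\; \nu_G \;\leq\;
  \Bigl(1+\frac4\gamma\Bigr)\,\frac1d\sum_{k\leq d}\lambda_k ,
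\end{equation}
where~\cite[Theorem 2.6]{BSS} has $1026\,d^4/\gamma$ in place of $1+4/\gamma$.
For partial synchronization we keep the usual thresholding, but estimate the
squared discrepancies directly, which replaces four lemmas by one computation.

The main result of~\cite{GBTL} on the second term is a \emph{Bochner theorem}:
on a combinatorial manifold of dimension $n\leq3$, nonnegative curvature bounds
the dimension of the first cohomology by $nd$.
We prove this as well.
The gain here is more modest, since the method remains Forman's~\cite{Forman}.
We reduce unique continuation to a step across one edge, and replace the separate
choices of edges for $n=1,2,3$ by one appeal to planarity.

\subsection{Related work}
\label{sec:related}

The closest works are~\cite{GBTL} and~\cite{BSS}, to which the problems and the
rounding schemes are due.
One can bound the frustration constants of a Bochner matrix by comparing it with
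a connection Laplacian and quoting~\cite{BSS}, but that only moves the
argument described above into the reference.
We use no result of either paper.
Our estimate~\eqref{eq:profile} is a matrix version of~\cite[Lemma 3.3]{BSS},
which applies the Poincar\'e inequality to the lengths of a single vector field.
The Lipschitz bound that permits the extension is due to Araki and
Yamagami~\cite{AY}, and the two-sided form in which we prove it to
Kittaneh~\cite{Kittaneh}.
The symmetry between two subspaces of equal dimension is a standard fact on
principal angles~\cite{DK}.
Thresholding on the squared length comes from Trevisan~\cite{Trevisan}.

Projections and eigenspace perturbation have been used for a different question
in synchronization, that of bounding the distance from a spectral estimate to a
planted solution in terms of the noise~\cite{FKM,DRL}.
We are not aware of an earlier version of~\eqref{eq:isotropic} with a factor
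independent of $d$.

\subsection{Organization of the paper}

Section~\ref{sec:background} sets up the two settings.
Section~\ref{sec:cheeger} proves the Cheeger inequalities and
Section~\ref{sec:forman} the Bochner theorem; the two are independent.
Section~\ref{sec:conclusion} lists some questions.
Appendix~\ref{sec:proofs} treats the variant of the $O(d)$ algorithm used
in~\cite{GBTL}.

\section{Background}
\label{sec:background}

We keep most of the notation of~\cite{GBTL}.
The Euclidean and Frobenius norms are both written $\norm{\cdot}$, with inner
product $\langle\cdot,\cdot\rangle$.
We set $|A|:=\sqrt{AA^\top}$ and, for $M\succeq0$,
$\norm{A}_M^2:=\tr(A^\top MA)$.

\subsection{Bochner matrices and frustration}

Let $G=(V,E)$ be a finite connected graph with at least one edge.
Each ordered edge $(v,u)$ carries a $d\times d$ matrix $M_{vu}\succ0$ and a matrix
$W_{vu}\in O(d)$, with $W_{uv}=W_{vu}^\top$ and $M_{uv}=W_{vu}M_{vu}W_{vu}^\top$.
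The \emph{Bochner matrix} $B$ has blocks $-M_{vu}W_{vu}^\top$ on the edges and
$D_v:=\sum_{u\sim v}M_{vu}$ on the diagonal.
These are exactly the Bochner matrices satisfying hypotheses (H1)--(H3)
of~\cite{GBTL}.

Put $D:=\operatorname{blockdiag}(D_v)$, and identify a map $X:V\to\R^{d\times r}$
with the matrix that stacks its values.
Expanding the squares, with each edge counted once, gives:
\begin{equation}
\label{eq:energy}
  \norm{X}_B^2=\sum_{vu\in E}\norm{X_v-W_{vu}^\top X_u}_{M_{vu}}^2,
  \qquad
  \norm{X}_D^2=\sum_{vu\in E}
  \bigl(\norm{X_v}_{M_{vu}}^2+\norm{W_{vu}^\top X_u}_{M_{vu}}^2\bigr).
\end{equation}
Hence $0\preceq B\preceq2D$, and the eigenvalues
$\lambda_1\leq\lambda_2\leq\cdots$ of $\Bn:=D^{-1/2}BD^{-1/2}$ lie in $[0,2]$.
We write $\sigma_r:=\lambda_1+\dots+\lambda_r$.

\begin{definition}[Anisotropy and spectral gap]
Let $w^-_{vu}$ and $w^+_{vu}$ be the least and the greatest eigenvalue of
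$M_{vu}$, and $d^-_v:=\sum_{u\sim v}w^-_{vu}$.
Let $\kappa_E$ be the largest condition number of an $M_{vu}$, and $\kappa_D$ the
largest of a $D_v$.
Let $\gamma\in(0,2]$ be the second smallest eigenvalue of the normalized Laplacian
of $G$ with weights $w^-$, written $\lambda_2(\mathcal L_-)$ in~\cite{GBTL}.
\end{definition}

Summing over the edges at $v$ gives $d^-_vI\preceq D_v\preceq\kappa_Ed^-_vI$, so
$\kappa_D\leq\kappa_E$.
If $P$ is a matrix-valued function on $V$ and $C$ is its mean with weights
$d^-_v$, the variational characterization of $\gamma$, applied to each entry, is
the \emph{Poincar\'e inequality}:
\begin{equation}
\label{eq:poincare}
  \gamma\sum_{v}d^-_v\norm{P_v-C}^2\;\leq\;\sum_{vu\in E}w^-_{vu}\norm{P_v-P_u}^2 .
\end{equation}

\begin{definition}[Frustration constants]
Let $\eta(x):=\norm{x}_B^2/\norm{x}_D^2$.
Its minimum over $x:V\to\mathbb S^{d-1}$ is $\eta_G$, and its minimum over nonzero
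$x:V\to\mathbb S^{d-1}\cup\{0\}$ is $\eta^*_G$.
For $g:V\to O(d)$ let $\nu(g):=\norm{g}_B^2/\norm{g}_D^2$, whose denominator is
$\sum_v\tr D_v$, and let $\nu_G$ be the minimum of $\nu$.
\end{definition}

The inequalities to be proved~\cite[Theorems 4.2--4.4]{GBTL} are:
\begin{equation}
\label{eq:original}
  \lambda_1\leq\eta^*_G\leq\kappa_E^{3/2}\sqrt{10\lambda_1},
  \qquad
  \lambda_1\leq\eta_G\leq\frac{54\kappa_E^2}{\gamma}\lambda_1,
  \qquad
  \frac{\sigma_d}{d\kappa_D}\leq\nu_G\leq\frac{2^{11}\kappa_E^3d^3}{\gamma}\sigma_d,
\end{equation}
each upper bound being met by the output of a spectral algorithm.
The first two lower bounds are Rayleigh's principle.

\subsection{Sheaves and their curvature}

Let $K$ be a compact connected regular CW complex.
We assume it \emph{quasiconvex}: if two $(p+1)$-cells have a common $p$-face, their
closures meet only in the closure of that face.
In particular two edges share at most one vertex and at most one $2$-cell.
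They are \emph{parallel} if they share a vertex or a $2$-cell, but not both.
The link of a vertex $v$ has one $(k-1)$-cell for each $k$-cell containing $v$,
and $K$ is a \emph{combinatorial $n$-manifold} if all links are $(n-1)$-spheres.

Let $\F$ be a cellular sheaf on $K$ with stalks $\R^d$ and, as
in~\cite[Section 5]{GBTL}, invertible restriction maps.
The kernel of the Hodge Laplacian $H:=\delta_0\delta_0^*+\delta_1^*\delta_1$ is
$\ker\delta_0^*\cap\ker\delta_1\cong\mathcal H^1(K;\F)$.
The blocks of $H$, and the \emph{sheaf Forman Ricci curvature}, are:
\begin{equation}
  H_{ee'}=\sum_{v\trianglelefteq e,e'}\pm\,
     \F_{v\trianglelefteq e}\F_{v\trianglelefteq e'}^\top
   +\sum_{f\trianglerighteq e,e'}\pm\,
     \F_{e\trianglelefteq f}^\top\F_{e'\trianglelefteq f},
  \qquad
  \Ric_\F(e):=H_{ee}-\sum_{e'\neq e}|H_{ee'}|,
\end{equation}
where $v$ runs over vertices, $f$ over $2$-cells, and the signs come from the
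orientations.
For parallel edges $H_{ee'}$ has a single term, and is therefore invertible.

\section{Cheeger Inequalities for Bochner Matrices}
\label{sec:cheeger}

We first prove a rounding estimate for frames with any number of columns, and then
take the three synchronization problems in turn.

\subsection{Polar factors and the rounding estimate}

\begin{lemma}[Araki--Yamagami~\cite{AY}]
\label{lem:AY}
For $X,Y\in\R^{d\times r}$ we have
$\norm{\,|X^\top|-|Y^\top|\,}^2\leq2\norm{X-Y}^2$.
\end{lemma}
\begin{proof}
Take singular value decompositions $X=\sum_is_ia_ib_i^\top$ and
$Y=\sum_jt_ja'_jb_j'^\top$, and put $\alpha_{ij}:=\langle a_i,a'_j\rangle$ and
$\beta_{ij}:=\langle b_i,b'_j\rangle$.
Then:
\begin{equation}
  2\langle X,Y\rangle=\sum_{i,j}s_it_j\,2\alpha_{ij}\beta_{ij}
  \leq\sum_{i,j}s_it_j(\alpha_{ij}^2+\beta_{ij}^2)
  =\langle|X|,|Y|\rangle+\langle|X^\top|,|Y^\top|\rangle .
\end{equation}
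Taking absolute values preserves the norm, so
$\norm{\,|X|-|Y|\,}^2+\norm{\,|X^\top|-|Y^\top|\,}^2\leq2\norm{X-Y}^2$.
\end{proof}

Fix $1\leq r\leq d$, and call $g:V\to\R^{d\times r}$ a \emph{frame field} if
$g_v^\top g_v=I_r$ for every $v$.
To a frame field we attach:
\begin{equation}
\label{eq:compression}
  \Gamma:=g^\top Dg\succ0,\qquad
  Q:=D^{1/2}g\,\Gamma^{-1/2},\qquad
  S:=Q^\top\Bn Q=\Gamma^{-1/2}(g^\top Bg)\,\Gamma^{-1/2}.
\end{equation}
The columns of $Q$ are an orthonormal basis of the column space of $D^{1/2}g$.
By the min--max principle, $\tr S\geq\sigma_r$ for every frame field.
The following one nearly attains this bound.

\begin{alg}[Polar rounding]
\label{alg:polar}
\emph{Input:} a Bochner matrix $B$ and an integer $1\leq r\leq d$.
\begin{enumerate}
\item Let the columns of $Z$ be orthonormal eigenvectors of $\Bn$ for
$\lambda_1,\dots,\lambda_r$, and put $X:=D^{-1/2}Z$.
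\item \emph{Output:} any frame field $g$ with $X_v=g_vP_v$ for all $v$, where
$P_v:=|X_v^\top|$.
\end{enumerate}
A thin SVD $X_v=U\Sigma R^\top$ provides such a factor, $g_v=UR^\top$, whatever
the rank of $X_v$.
\end{alg}

\begin{proposition}[Rounding estimate]
\label{prop:rounding}
The output of Algorithm~\ref{alg:polar} satisfies
$\tr S\leq(1+4\kappa_E/\gamma)\,\sigma_r$.
\end{proposition}
\begin{proof}
\emph{The positive factor is nearly constant.}
Let $C$ be the mean of the $P_v$ with weights $d^-_v$.
We have $X_v-g_vC=g_v(P_v-C)$, and the positive factor of $W_{vu}^\top X_u$ is
$P_u$.
Using in turn $D_v\preceq\kappa_Ed^-_vI$, the inequality~\eqref{eq:poincare},
Lemma~\ref{lem:AY} and~\eqref{eq:energy}:
\begin{equation}
\label{eq:profile}
\begin{aligned}
  \norm{X-gC}_D^2
  &\leq\kappa_E\sum_vd^-_v\norm{P_v-C}^2
   \leq\frac{\kappa_E}{\gamma}\sum_{vu\in E}w^-_{vu}\norm{P_v-P_u}^2\\
  &\leq\frac{2\kappa_E}{\gamma}\sum_{vu\in E}w^-_{vu}\norm{X_v-W_{vu}^\top X_u}^2
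   \leq\frac{2\kappa_E}{\gamma}\norm{X}_B^2=\frac{2\kappa_E}{\gamma}\,\sigma_r .
\end{aligned}
\end{equation}

\emph{Exchanging the two subspaces.}
Both $Z$ and $Q$ have $r$ orthonormal columns, and the columns of $D^{1/2}gC$ lie
in the range of $Q$.
By Pythagoras' theorem:
\begin{equation}
\label{eq:exchange}
  \norm{(I-ZZ^\top)Q}^2=r-\norm{Z^\top Q}^2=\norm{(I-QQ^\top)Z}^2
  \leq\norm{Z-D^{1/2}gC}^2=\norm{X-gC}_D^2 .
\end{equation}

\emph{Conclusion.}
Let $z_k$ be the columns of $Z$.
The spectrum of $\Bn$ lies in $[0,2]$, so
$\Bn\preceq\sum_{k\leq r}\lambda_kz_kz_k^\top+2(I-ZZ^\top)$.
Since $\norm{Q^\top z_k}\leq1$:
\begin{equation}
\label{eq:conclusion}
  \tr S\;\leq\;\sigma_r+2\norm{(I-ZZ^\top)Q}^2
  \;\leq\;\Bigl(1+\frac{4\kappa_E}{\gamma}\Bigr)\sigma_r .
\end{equation}
\end{proof}

\subsection{The three synchronization problems}

\noindent\textbf{Partial synchronization.}
This case does not involve the spectral gap and has its own argument.
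For $a\in\R^d$ and $t\geq0$, let $a^{>t}:=a/\norm a$ if $\norm a^2>t$, and
$a^{>t}:=0$ otherwise.
We apply this operation to vector fields vertex by vertex.

\begin{alg}[Thresholding]
\label{alg:partial}
\emph{Input:} a Bochner matrix $B$.
\begin{enumerate}
\item Choose $x$ so that $D^{1/2}x$ is a unit eigenvector of $\Bn$ for $\lambda_1$.
\item \emph{Output:} a nonzero $x^{>t}$ of least $\eta$, with $t$ ranging over $0$
and the values $\norm{x_v}^2$.
\end{enumerate}
\end{alg}
These values of $t$ produce every field $x^{>t}$.
This is~\cite[Algorithm 4.1]{GBTL} with $t=0$ listed explicitly, as it must be when
all the $\norm{x_v}$ are equal.

\begin{theorem}[Partial synchronization]
\label{thm:partial}
We have $\lambda_1\leq\eta^*_G\leq\sqrt{6\kappa_E\lambda_1}$, and the output of
Algorithm~\ref{alg:partial} meets the upper bound.
\end{theorem}
\begin{proof}
Fix an edge and write $M:=M_{vu}$ and $\{a,b\}:=\{x_v,W_{vu}^\top x_u\}$, with
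$a=py$, $b=qz$, unit vectors $y,z$, and $p\geq q\geq0$.
By the Cauchy--Schwarz inequality in $\R^2$:
\begin{equation}
\label{eq:edge}
  \int_0^\infty\norm{a^{>t}-b^{>t}}_M^2\,dt
  =(p^2-q^2)\norm y_M^2+q^2\norm{y-z}_M^2\leq\sqrt{\xi_-\,\xi_+},
\end{equation}
where $\xi_\pm:=(p\pm q)^2\norm y_M^2+q^2\norm{y-z}_M^2$.
Since $q\leq p$:
\begin{equation}
\begin{aligned}
  \xi_-&\leq w^+_{vu}\bigl((p-q)^2+pq\norm{y-z}^2\bigr)
     =w^+_{vu}\norm{a-b}^2\leq\kappa_E\norm{a-b}_M^2,\\
  \xi_+&\leq4\norm a_M^2+\bigl(\norm a_M+\norm b_M\bigr)^2
     \leq6\bigl(\norm a_M^2+\norm b_M^2\bigr).
\end{aligned}
\end{equation}
Thresholding commutes with $W_{vu}^\top$.
Summing~\eqref{eq:edge} over the edges, and using Cauchy--Schwarz
and~\eqref{eq:energy}, gives the first of the two relations:
\begin{equation}
  \int_0^\infty\norm{x^{>t}}_B^2\,dt\leq\sqrt{6\kappa_E}\,\norm x_B\norm x_D
  =\sqrt{6\kappa_E\lambda_1},
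  \qquad
  \int_0^\infty\norm{x^{>t}}_D^2\,dt=\norm x_D^2=1 .
\end{equation}
The second holds because $v$ survives exactly for $t<\norm{x_v}^2$.
Hence some nonzero $x^{>t}$ has $\eta(x^{>t})\leq\sqrt{6\kappa_E\lambda_1}$.
\end{proof}

\noindent\textbf{Full synchronization.}
For $r=1$, Algorithm~\ref{alg:polar} normalizes each nonzero $X_v$ and takes any
unit vector elsewhere, so it coincides with~\cite[Algorithm 4.2]{GBTL}.

\begin{theorem}[Full synchronization]
\label{thm:full}
We have $\lambda_1\leq\eta_G\leq(1+4\kappa_E/\gamma)\,\lambda_1$, and the output of
Algorithm~\ref{alg:polar} with $r=1$ meets the upper bound.
\end{theorem}
\begin{proof}
For $r=1$ the matrix $S$ is the number $\eta(g)$, and
Proposition~\ref{prop:rounding} applies.
\end{proof}

\noindent\textbf{Synchronization in $O(d)$.}
For $r=d$ the frame fields are the maps $V\to O(d)$.

\begin{theorem}[$O(d)$ synchronization]
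\label{thm:od}
We have:
\begin{equation}
  \frac{\sigma_d}{d\kappa_D}\;\leq\;\nu_G\;\leq\;
  \min\Bigl\{1,\frac{\kappa_D}{d}\Bigr\}\Bigl(1+\frac{4\kappa_E}{\gamma}\Bigr)\sigma_d,
\end{equation}
and the output of Algorithm~\ref{alg:polar} with $r=d$ meets the upper bound.
\end{theorem}
\begin{proof}
For any $g:V\to O(d)$, \eqref{eq:compression} gives
$\nu(g)=\tr(\Gamma S)/\tr\Gamma$.
The spectrum of $\Gamma=\sum_vg_v^\top D_vg_v$ lies between
$\sum_v\lambda_{\min}(D_v)$ and $\kappa_D$ times this number.
So the eigenvalues of $\Gamma/\tr\Gamma$, which sum to $1$, lie between
$1/(d\kappa_D)$ and $\min\{1,\kappa_D/d\}$.
As $S\succeq0$:
\begin{equation}
  \frac{\tr S}{d\kappa_D}\;\leq\;\nu(g)\;\leq\;
  \min\Bigl\{1,\frac{\kappa_D}{d}\Bigr\}\tr S .
\end{equation}
Now use $\tr S\geq\sigma_d$ for arbitrary $g$, and Proposition~\ref{prop:rounding}
for the output of the algorithm.
\end{proof}

Since $\gamma\leq2$, we have $1+4\kappa_E/\gamma\leq6\kappa_E/\gamma$.
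Theorems~\ref{thm:partial}--\ref{thm:od} therefore imply all
of~\eqref{eq:original}, and the case $\kappa_E=1$ of the last one
is~\eqref{eq:isotropic}.

The $O(d)$ algorithm of~\cite{GBTL} differs from Algorithm~\ref{alg:polar} in two
details: it replaces each $D_v$ by a scalar matrix, and it outputs $I_d$ wherever
$X_v$ is singular.
Our proof needs neither change, but it tolerates both.

\begin{proposition}[The isotropized algorithm]
\label{prop:isotropized}
The output $h$ of~\cite[Algorithm 4.3]{GBTL} satisfies
$\nu(h)\leq38\,\kappa_E^3\,\sigma_d/\gamma$.
\end{proposition}
Proof in Appendix~\ref{sec:proofs}.

\noindent\textbf{Dependence on the anisotropy.}
The possibility of better bounds is raised in~\cite[Sections 4.2 and 7]{GBTL}.
The powers of $\kappa_E$ in Theorems~\ref{thm:partial} and~\ref{thm:full} cannot be
lowered further.

\begin{example}[The exponents $1/2$ and $1$ are optimal]
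\label{ex:sharp}
Let $d=2$, $V=\{0,\dots,4\}$ and $0<\varepsilon\leq1$.
On the five edges $\{k,k+2\bmod5\}$ put $M=\operatorname{diag}(\varepsilon,1)$ and
$W=-I$.
On the four edges $(v,u)=(k,k+1)$, $k\leq3$, put
$M_{vu}=\operatorname{diag}(1,\varepsilon)$ and let $W_{vu}$ be the rotation by
$\pi/3$.
Then $\kappa_E=1/\varepsilon$, and $\gamma$ does not depend on $\varepsilon$.

At $\varepsilon=0$ the matrix $D$ is still positive definite, and $\ker B$ is
spanned by $x_k=(2^k,0)$.
Indeed the first five edges form an odd cycle and force the second coordinates to
vanish, after which the other four give $x_{k+1}=2x_k$.
Testing on this vector gives $\lambda_1=O(\varepsilon)$.
The partial assignments form a compact set disjoint from this kernel, so
$\eta_G\geq\eta^*_G\geq c>0$ as $\varepsilon\to0$.
\end{example}

\section{Forman Sheaf Curvature}
\label{sec:forman}

We turn to the curvature term.
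The lemma below is Forman's unique continuation principle~\cite{Forman}, extended
to sheaves in~\cite[Theorem 5.1]{GBTL}.

\begin{lemma}[Unique continuation]
\label{lem:continuation}
Let $\Ric_\F(e)\succeq0$ for every edge $e$, and let $c\in\ker H$.
\begin{enumerate}
\item[(i)] If $e,e'$ are parallel and $c_e=0$, then $c_{e'}=0$.
\item[(ii)] If $c$ vanishes on all but at most one of the edges at some vertex $v$,
then $c=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each pair of distinct edges take an SVD $H_{ee'}=U\Sigma R^\top$.
The definition of $\Ric_\F$ gives:
\begin{equation}
  0=c^\top Hc=\sum_ec_e^\top\Ric_\F(e)\,c_e
   +\sum_{\{e,e'\}}\norm{U^\top c_e+R^\top c_{e'}}_\Sigma^2 .
\end{equation}
Every term is nonnegative, hence zero, and $\Sigma\succ0$ for a parallel pair.

(ii) The equation $(\delta_0^*c)_v=0$ makes $c$ vanish on every edge at $v$.
By connectedness it suffices to pass this property to a neighbour $u$.
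Let $e=vu$, and let $e'$ be another edge at $u$.
If $e'$ is parallel to an edge at $v$, apply (i).
Otherwise $e$ and $e'$ lie in a $2$-cell $f$, and $e'$ meets the second edge of $f$
at $v$.
Then $f$ is a triangle with $c=0$ on two sides, and $(\delta_1c)_f=0$ gives
$c_{e'}=0$.
\end{proof}

\begin{definition}[Local homological dimension~\cite{Forman}]
Divide the edges at $v$ into the classes of the equivalence relation generated by
parallelism among them.
Let $\hd(v)$ be the number of classes, reduced by one if some class is a singleton,
and let $\hd(K):=\min_v\hd(v)$.
\end{definition}

The next statement contains~\cite[Theorems 5.2 and 5.3]{GBTL}.

\begin{theorem}[Bochner theorem]
\label{thm:bochner}
If $\Ric_\F(e)\succeq0$ for every edge $e$, then
$\dim\mathcal H^1(K;\F)\leq d\cdot\hd(K)$.
If moreover $K$ is a combinatorial $n$-manifold with $n\leq3$, then $\hd(K)\leq n$,
so $\dim\mathcal H^1(K;\F)\leq nd$.
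\end{theorem}
\begin{proof}
Pick one edge from each class at $v$, omitting one singleton class if there is any.
By Lemma~\ref{lem:continuation}, evaluation on these $\hd(v)$ edges is injective on
$\ker H$.
This is the first claim.

Edges of different classes share a $2$-cell, so they are adjacent vertices of the
link of $v$.
Suspend the link $3-n$ times, counting each pair of poles as a new class.
The result is a $2$-sphere in which any two vertices of different classes are
adjacent.
Its graph contains no $K_5$, so there are at most four classes.
It contains no $K_{3,3}$, so if there are four then one is a singleton: otherwise
two classes against the other two would contain $K_{4,4}$.
Thus $v$ has at most $n$ classes, or $n+1$ classes including a singleton, and
$\hd(v)\leq n$.
\end{proof}

Some use of low dimension is unavoidable, already for the constant sheaf $\R$.

\begin{example}[Zero curvature and large cohomology in dimension four]
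\label{ex:four}
For every $N\geq4$, the boundary of the $N$-dimensional cross-polytope has a
subcomplex $\Delta$ which is a combinatorial $3$-sphere and contains all its
vertices and edges (Jockusch~\cite{Jockusch}; see also~\cite[Theorem 3.8]{NZ}).
Index the coordinates of $[0,1]^{2N}$ by these vertices, and let $K$ consist of the
faces of the cube whose free coordinates form a face of $\Delta$; this is the real
moment-angle complex of $\Delta$.
All vertex links equal $\Delta$, so $K$ is a connected cubical $4$-manifold.
Its $2$-skeleton is that of the torus $(\partial[0,1]^2)^N$, whence
$\dim\mathcal H^1(K;\R)=N$.

Each edge $e$ lies in $2N-2$ squares, so $H_{ee}=2N$.
It has $2N$ parallel edges, one across each square and one at each endpoint, and
for these $|H_{ee'}|=1$.
For edges sharing both a vertex and a square, the two terms of $H_{ee'}$ cancel.
Hence $\Ric_\R(e)=0$ for every $e$.
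\end{example}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

The Cheeger inequalities for full and for $O(d)$ synchronization follow from the
Poincar\'e inequality, the Lipschitz continuity of the matrix absolute value, and
Pythagoras' theorem.
In the Bochner theorem, the manifold hypothesis enters only through the planarity
of one graph.

Two questions remain.
Example~\ref{ex:sharp} settles the exponent of $\kappa_E$ for the two problems on
the sphere, but we do not know the optimal joint dependence on $\kappa_E$,
$\kappa_D$ and $d$ in Theorem~\ref{thm:od}.
Example~\ref{ex:four} is cubical, and does not decide whether the bound $nd$ holds
for sheaves on simplicial manifolds of dimension $n\geq4$.

\begin{thebibliography}{99}

\bibitem{HG}
J.~Hansen and R.~Ghrist.
Toward a spectral theory of cellular sheaves.
\emph{J. Appl. Comput. Topol.} 3(4), 315--358 (2019).

\bibitem{GBTL}
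F.~M. Guadagnuolo, A.~Borgi, D.~Thanou and P.~Li\`o.
A Bochner--Weitzenb\"ock decomposition for cellular sheaf Laplacians, curvature and
neural sheaf diffusion.
arXiv:2610.28455 (2026).

\bibitem{BSS}
A.~S. Bandeira, A.~Singer and D.~A. Spielman.
A Cheeger inequality for the graph connection Laplacian.
\emph{SIAM J. Matrix Anal. Appl.} 34(4), 1611--1630 (2013).

\bibitem{Li}
R.-C. Li.
New perturbation bounds for the unitary polar factor.
\emph{SIAM J. Matrix Anal. Appl.} 16(1), 327--332 (1995).

\bibitem{Forman}
R.~Forman.
Bochner's method for cell complexes and combinatorial Ricci curvature.
\emph{Discrete Comput. Geom.} 29(3), 323--374 (2003).

\bibitem{AY}
H.~Araki and S.~Yamagami.
An inequality for Hilbert--Schmidt norm.
\emph{Commun. Math. Phys.} 81, 89--96 (1981).

\bibitem{Kittaneh}
F.~Kittaneh.
Inequalities for the Schatten $p$-norm. III.
\emph{Commun. Math. Phys.} 104, 307--310 (1986).

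\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.} 7(1), 1--46 (1970).

\bibitem{Trevisan}
L.~Trevisan.
Max cut and the smallest eigenvalue.
\emph{SIAM J. Comput.} 41(6), 1769--1786 (2012).

\bibitem{FKM}
F.~Filbir, F.~Krahmer and O.~Melnyk.
On recovery guarantees for angular synchronization.
arXiv:2005.02032 (2020).

\bibitem{DRL}
K.~J. Doherty, D.~M. Rosen and J.~J. Leonard.
Performance guarantees for spectral initialization in rotation averaging and
pose-graph SLAM.
arXiv:2201.03773 (2022).

\bibitem{Jockusch}
W.~Jockusch.
An infinite family of nearly neighborly centrally symmetric 3-spheres.
\emph{J. Combin. Theory Ser. A} 72(2), 318--321 (1995).

\bibitem{NZ}
I.~Novik and H.~Zheng.
Highly neighborly centrally symmetric spheres.
arXiv:1907.06115 (2019).

\end{thebibliography}

\appendix
\section{Additional Proofs}
\label{sec:proofs}

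We recall~\cite[Algorithm 4.3]{GBTL}.
Put $\bar d_v:=\tr(D_v)/d$, $\Db:=\operatorname{blockdiag}(\bar d_vI_d)$ and
$\Bb:=\Db^{-1/2}B\Db^{-1/2}$.
Let the columns of $Z$ be orthonormal eigenvectors for the $d$ lowest eigenvalues
of $\Bb$, and let $X:=\Db^{-1/2}Z$; we omit a positive scalar that does not affect
the output.
The output $h_v$ is the orthogonal polar factor of $X_v$ when $X_v$ is invertible,
and $I_d$ otherwise.

\medskip
\noindent\textbf{Proposition~\ref{prop:isotropized} (The isotropized algorithm).}
The output satisfies $\nu(h)\leq38\,\kappa_E^3\,\sigma_d/\gamma$.

\begin{proof}
Let $\bar\sigma$ be the sum of the $d$ lowest eigenvalues of $\Bb$.
From $D\preceq\kappa_E\Db$ we get $\Bb\preceq2\kappa_EI$ and, by the min--max
principle, $\bar\sigma\leq\kappa_E\sigma_d$.
Put $m:=\sum_v\bar d_v$.
For $f:V\to O(d)$ the matrix $Q_f:=\Db^{1/2}f/\sqrt m$ has orthonormal columns, and:
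\begin{equation}
  \nu(f)=\frac1d\tr(Q_f^\top\Bb Q_f),
  \qquad
  \rho(f):=\norm{(I-ZZ^\top)Q_f}^2
  =\frac1m\min_{T\in\R^{d\times d}}\sum_v\bar d_v\norm{f_v-X_vT}^2 .
\end{equation}
Choose $g_v\in O(d)$ with $X_v=g_v|X_v^\top|$.
The only bound on $D$ used in~\eqref{eq:profile} and~\eqref{eq:exchange} is
$D_v\preceq\kappa_Ed^-_vI$, which $\Db$ also satisfies.
Hence $\rho(g)\leq2\kappa_E\bar\sigma/\gamma$.

If $h_v\neq g_v$, then $X_vT$ is singular for every $T$, so $\norm{g_v-X_vT}\geq1$.
At such a vertex:
\begin{equation}
  \norm{h_v-X_vT}\leq\norm{g_v-X_vT}+2\sqrt d\leq3\sqrt d\,\norm{g_v-X_vT}.
\end{equation}
Thus $\rho(h)\leq9d\,\rho(g)$.
Arguing as in~\eqref{eq:conclusion}, and using $\gamma\leq2$:
\begin{equation}
  \nu(h)\leq\frac{\bar\sigma+2\kappa_E\,\rho(h)}{d}
  \leq\Bigl(\frac1d+\frac{36\kappa_E^2}{\gamma}\Bigr)\bar\sigma
  \leq\frac{38\,\kappa_E^3}{\gamma}\,\sigma_d .
\end{equation}
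\end{proof}

\end{document}
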